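# A Square-Root Law for the Number of Finite-Resolution Experiments in Data-Driven Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note determines how many experiments are needed to solve a finite-horizon linear quadratic tracking problem, within a factor $1+\varepsilon$ in expected cost, for an unknown time-varying plant with $n$ states and horizon $N$. The state is measured exactly, the number of inputs is fixed, the input matrices and weights are normalized, and all state transition matrices have norm at most a constant $M$. For every $M>1$, small $\varepsilon$, and inputs quantized to a fixed number of bits, the answer is $\min\{n,N,\sqrt{N/\varepsilon}\}$ up to factors polylogarithmic in $N$. The lower bound holds for all adaptive randomized methods. It needs both $M>1$ and limited resolution: for $M=1$ the answer is of order $\min\{n,N,1/\varepsilon\}$, and with noise-free inputs of unlimited resolution $O(\varepsilon^{-1}\log^2N)$ experiments suffice.**

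***Index Terms*—Data-driven control, linear quadratic tracking, time-varying systems, sample complexity, lower bounds.**

## I. Introduction

Data-driven optimal control replaces a model of the plant with experiments on it. When the plant is time-varying, as the linearization of a nonlinear system along a trajectory usually is, an experiment supplies only one sample of the dynamics at each time. The number of repetitions is then the main cost of learning.

Possieri, Incremona, Calafiore and Ferrara [1] combine the iterative linear quadratic (LQ) method [2] with a least-squares fit of the Q-factors. For a plant with $n$ states and $m$ inputs, their fit uses $(n+m+1)(n+m+2)/2$ noise-free experiments [1, Cor. 3], whatever the horizon $N$. Methods that identify the dynamics, or represent them by data, use on the order of $n+m$ experiments [3], [4], while finite differences of the cost use about $mN$. Learned linearizations are analyzed in [5], [6]. For a finely sampled plant with many states, all these counts are large.

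Guarantees that do not involve $n$ are known for the time-invariant stochastic regulator, when the spectrum of the noise covariance decays [7]. They pool data over time, which arbitrary time variation rules out. The difficulty is that the gradient of the cost involves the adjoint of the plant, whereas experiments only run it forward; see [8] for this obstruction in operator learning.

In this note we ask how far the count in [1] can be lowered if a nearly optimal control sequence is enough. We consider normalized problems with fixed $m$, exact state measurements, and transition matrices bounded by $M$. For a small relative excess cost $\varepsilon$, the numbers of experiments are as follows.

| Plants | Inputs | Experiments |
|---|---|---|
| any fixed $M>1$ | fixed number of bits | $\min\{n,N,\sqrt{N/\varepsilon}\}$, up to $\operatorname{polylog}N$ |
| $M=1$ | ternary or real | $\Theta(\min\{n,N,1/\varepsilon\})$ |
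| any fixed $M$ | real, noise-free, unbounded | $O(\varepsilon^{-1}\log^2N)$ |

The main result is the lower bound in the first row. The plant that proves it is a bank of periodically reset integrators, read through a slightly miscalibrated time-varying sensor. With a perfect sensor, this plant would belong to the second row. To our knowledge, neither the lower bound nor the dimension-free upper bounds were known. The construction borrows the binary-tree counter of differential privacy [9], [10], and its analysis uses a bound of Woodruff and Yasuda on online leverage scores [11].

## II. LQ Tracking from Few Experiments

### A. Finite-horizon tracking problem

Consider the plant and the cost

$$x_{k+1}=A_kx_k+B_ku_k+\mu_k,\qquad k=0,\dots,N-1,\tag{1}$$

$$J(u)=\sum_{k=0}^{N-1}|u_k|^2+\sum_{k=1}^{N}(x_k-x_k^\diamond)^\top W_k(x_k-x_k^\diamond),\tag{2}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $N\ge2$. The initial state, the weights $W_k\succeq0$ and the reference $x^\diamond$ are known, and the reference need not be feasible. The quantities $A_k,B_k,\mu_k$ are unknown. This is the certainty equivalent problem of [1] with unit input weight; an input reference can be absorbed in $\mu_k$.

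Let $J^\star=\min_uJ(u)$ and $\Phi(t,s)=A_{t-1}\cdots A_s$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\log$ for the binary logarithm. For $M\ge1$, the class $\mathcal P_M$ consists of the problems with

$$\|\Phi(t,s)\|\le M\quad(s\le t),\qquad \|B_k\|\le N^{-1/2},\qquad \sum_k\|W_k\|\le1 .\tag{3}$$

The last two scalings arise when a continuous-time problem on a unit interval is sampled $N$ times and the input is rescaled to have unit weight.

A *method* performs $S\ge1$ experiments and observes all their states exactly. It may choose each initial state and each input as a measurable function of a random seed and of everything observed so far. It then returns a real control sequence $\hat u$. It is *$\varepsilon$-optimal on $\mathcal P_M$* if $\mathbb E J(\hat u)\le(1+\varepsilon)J^\star$ for every problem in $\mathcal P_M$. Throughout, $0<\varepsilon\le1$, and $C$ denotes constants that depend only on $m$ and $M$.

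### B. Reduction to the estimation of one gradient

Consider a single-input plant with $x_0=0$, $\mu_k=0$, $\|\Phi(t,s)\|\le M$ and $|B_k|\le1$. Given a unit vector $\lambda_N$, put $\lambda_t=\Phi(N,t)^\top\lambda_N$. Define the impulse responses $v_j(t)=\Phi(t,j+1)B_j$ for $j<t$, and $v_j(t)=0$ otherwise. Let $g_j=\lambda_N^\top v_j(N)$, so that

$$g_j=\lambda_t^\top v_j(t)\qquad\text{for all }t>j.\tag{4}$$

*Problem $G(M,\eta)$* is to find, from experiments, an estimate with $\mathbb E|\hat g-g|^2\le\eta N$.

**Lemma 1** (Reduction). *Suppose that $S_0(\eta)$ experiments solve $G(2M,\eta)$ in every state dimension. Then there is an $\varepsilon$-optimal method on $\mathcal P_M$ with at most $C/\varepsilon+mS_0(\varepsilon/C)$ experiments. The additional experiments use inputs in $\{0,\pm1\}$. If $M=1$, it suffices to solve $G(1,\eta)$.*

*Proof.* One experiment gives the free response, which we subtract from all others. Then $J(u)=|u|^2+|\Gamma u-e|^2$, where $e$ is known and an experiment with input $u$ reveals $\Gamma u$. By (3), $\|\Gamma\|\le M$ and $\|\Gamma\|_F^2\le mM^2$. The optimum satisfies

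$$y^\star=(I+\Gamma\Gamma^\top)^{-1}e,\qquad u^\star=\Gamma^\top y^\star,\qquad J^\star=|u^\star|^2+|y^\star|^2\ge\frac{|e|^2}{1+M^2}.$$

Apply $q$ independent random sign sequences $u$. Let $H$ be the average of the matrices $\Gamma u(\Gamma u)^\top$, and let $\hat y=(I+H)^{-1}e$. Then $|\hat y|\le|e|$ and $\hat y-y^\star=(I+H)^{-1}(\Gamma\Gamma^\top-H)y^\star$. Hence

$$\mathbb E|\hat y-y^\star|^2\le q^{-1}\mathbb E\big[|\Gamma u|^2(u^\top u^\star)^2\big]\le 3mM^2J^\star/q .$$

Since $J(\hat u)-J^\star\le(1+M^2)|\hat u-u^\star|^2$, we take $q=\lceil C/\varepsilon\rceil$. It remains to estimate $\Gamma^\top y$, for a given unit vector $y$, with mean square error $\varepsilon/C$.

We have $y^\top\Gamma u=\sum_kc_k^\top x_k$, where $c_k=W_k^{1/2}y_k$ and $\sum_k|c_k|\le1$. Append to the state the computable coordinate $\sum_{j\le k}c_j^\top x_j$. The extended plant has transition norms at most $2M$ and input matrices of norm at most $2N^{-1/2}$. After multiplying its state by $\sqrt N/2$, each input channel gives an instance of $G(2M,\eta)$ whose vector $g$ is $\sqrt N/2$ times the corresponding part of $\Gamma^\top y$.

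If $M=1$, the $k$th extended state matrix has norm at most $1+|c_{k+1}|$. Dividing the state at time $k$ by $\prod_{j\le k}(1+|c_j|)<3$ restores contractivity. □

### C. Approximation of the gradient

Algorithm 1 uses a few impulse responses to learn the costate, and then excites the plant at many times within each experiment.

---

**Algorithm 1** Gradient estimation by impulses and combs

**Input:** an integer $q\le N$. **Output:** an estimate $\hat g$.

1. Draw $j_1,\dots,j_q$ independently and uniformly from $\{0,\dots,N-1\}$. Measure $v_{j_i}(\cdot)$ and $g_{j_i}$ by $q$ impulse experiments.
2. For each $t$, let $h_t$ be the average of $h^{(0)},\dots,h^{(q-1)}$, where $h^{(0)}=0$ and
$$h^{(i)}=h^{(i-1)}+M^{-2}\big(g_{j_i}-h^{(i-1)\top}v_{j_i}(t)\big)v_{j_i}(t).$$
3. For $i=0,\dots,q-1$, apply independent random signs at the times $j\equiv i\pmod q$ and zero elsewhere. Call the data $u^{(i)},x^{(i)}$.
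4. For each $k$, put $i=k\bmod q$, $s=k-i$, $t=\min\{s+q,N\}$, and return
$$\hat g_k=u_k^{(i)}\big(h_t^\top x_t^{(i)}-h_s^\top x_s^{(i)}\big).$$

---

In what follows, let

$$S_*=\min\{n,\;N,\;\sqrt{N/\varepsilon}\}.$$

**Theorem 1** (Upper bound). *There is an $\varepsilon$-optimal method on $\mathcal P_M$ that uses at most $CS_*$ noise-free experiments, with all input entries in $\{0,\pm1\}$.*

*Proof.* We first analyze Algorithm 1. By (4), the usual least-mean-squares inequality [12] reads

$$|h^{(i)}-\lambda_t|^2\le|h^{(i-1)}-\lambda_t|^2-M^{-2}\big((h^{(i-1)}-\lambda_t)^\top v_{j_i}(t)\big)^2 .$$

Let $r_t\in\mathbb R^N$ have entries $r_{t,j}=(h_t-\lambda_t)^\top v_j(t)$. Summing over $i$ and using Jensen's inequality gives $\mathbb E|r_t|^2\le M^4N/q$. In Step 4,

$$\hat g_k-g_k=u_k^{(i)}\sum_{j\equiv i}u_j^{(i)}(r_{t,j}-r_{s,j}).$$

Thus the mean square errors in one window $[s,t)$ sum to at most $\mathbb E|r_t-r_s|^2\le4M^4N/q$. There are at most $2N/q$ windows, so $2q$ experiments solve $G(M,8M^4N/q^2)$. If the required $q$ exceeds $N$, measure all impulse responses instead. By Lemma 1, $C\sqrt{N/\varepsilon}$ experiments suffice when $\varepsilon\ge1/N$.

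For every $\varepsilon$, the free response and the $mN$ impulse responses determine $J$. This covers the term $N$, and hence also the case $\varepsilon<1/N$.

For the term $n$ we adapt the online design of [13]. Subtract the free response. Let $V_k$ be the span of the pairs $(x_k,u_k)$ seen so far, and let $X_k$ be its projection on the state space. Choose $u_k$ among zero and the coordinate vectors so that the new pair lies outside $V_k$ whenever possible.

The codimension of $V_k$ in $X_k\times\mathbb R^m$ starts at $m$. It is unchanged when $x_k\notin X_k$, which happens at most $n$ times. Otherwise it decreases by one, until it vanishes. After $n+m$ experiments, $V_k=X_k\times\mathbb R^m$ for every $k$. By induction, $X_k$ is then the reachable subspace, and $J$ is known. □

## III. A Lower Bound for Nearly Contractive Plants

We say that a method has *resolution $b\ge0$* if, for some $\varpi>0$, one of the following holds in all its experiments.

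- **(R1)** The input entries are integer multiples of $\varpi$ of modulus at most $2^b\varpi$, and there is no disturbance.
- **(R2)** The commanded input entries are real numbers of modulus at most $2^b\varpi$, and independent $\mathcal N(0,\varpi^2)$ disturbances are added to them.

Condition (R2) is the stochastic model of [1] with $G_k=B_k$. In both cases the returned sequence is unrestricted and is evaluated on (1), (2). The plants below have $\mu_k=0$, so we may take $\varpi=1$. They have one active input; any other inputs and surplus states are inert.

### A. Construction of the plant

Fix $\delta\in(0,1]$, and let $T=2^L\le N<2T$. For $1\le t\le T$, let $\pi(t)$ be obtained from $t$ by clearing its lowest nonzero binary digit, and put $I_t=\{\pi(t),\dots,t-1\}$. Each time belongs to at most $L+1$ of these intervals. Given vectors $\beta_j\in\mathbb R^{D+1}$ and square matrices $F_t$, define

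$$\zeta_0=0,\qquad \zeta_t=(I+F_t)\zeta_{\pi(t)}+\sum_{j\in I_t}\beta_ju_j .\tag{5}$$

Thus $\zeta_t$ is the sum $\sigma_t=\sum_{j<t}\beta_ju_j$, with each dyadic increment masked by a multiple of an earlier value. Since $\pi(T)=0$, we have $\zeta_T=\sigma_T$.

**Lemma 2** (Realization). *There is a plant with $(D+1)(L+1)$ states such that, for every initial state and $1\le t\le T$, the state $x_t$ is a known linear function of $\zeta_0,\dots,\zeta_t$. Its state is constant after time $T$, and the first block of $x_N$ is $\sigma_T/(5\sqrt N)$. If*

$$|\beta_j|\le\sqrt5,\qquad \|F_t\|\le\delta/(9L^{3/2})\quad\text{for all }j,t,\tag{6}$$

*then $\|\Phi(t,s)\|\le1+\delta$ and $|B_k|\le N^{-1/2}$.*

*Proof.* Put $t_\ell=2^\ell\lfloor t/2^\ell\rfloor$ for $\ell=0,\dots,L$, and define

$$H(p_0,\dots,p_L)=\Big(p_0,\frac{p_0-p_1}{\sqrt L},\dots,\frac{p_0-p_L}{\sqrt L}\Big).$$

Then $\|H\|\le\sqrt3$ and $\|H^{-1}\|\le\sqrt{3L}$. In $\bar x_t=H(\sigma_{t_0},\dots,\sigma_{t_L})$, each block $\ell\ge1$ is an integrator that is reset at the multiples of $2^\ell$. Hence $\bar x_{t+1}=\bar A_t\bar x_t+\bar B_tu_t$, where $\bar A_t$ is a coordinate projection and $|\bar B_t|\le\sqrt2|\beta_t|$.

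If $t_\ell\ne t_{\ell+1}$, then $\pi(t_\ell)=t_{\ell+1}$, and (5) gives

$$\zeta_{t_\ell}-\sigma_{t_\ell}=\zeta_{t_{\ell+1}}-\sigma_{t_{\ell+1}}+F_{t_\ell}\zeta_{t_{\ell+1}} .$$

Also $\zeta_{t_L}=\sigma_{t_L}$. Therefore $p=(\zeta_{t_0},\dots,\zeta_{t_L})$ satisfies $p=H^{-1}\bar x_t+E_tp$, where $E_t$ is strictly block upper triangular and $\|E_t\|\le L\max_s\|F_s\|$.

Let $C_t=H(I-E_t)^{-1}H^{-1}$ and $x_t=C_t\bar x_t/(5\sqrt N)=Hp/(5\sqrt N)$. This is the state of the plant with

$$A_0=0,\qquad A_t=C_{t+1}\bar A_tC_t^{-1}\ \ (1\le t<T),\qquad B_t=\frac{C_{t+1}\bar B_t}{5\sqrt N}\ \ (0\le t<T),$$

and with $A_t=I$, $B_t=0$ for $t\ge T$. Under (6), $\|C_t^{-1}-I\|\le\delta/3$. The transition matrices telescope, so their norms are at most $(3+\delta)/(3-\delta)\le1+\delta$. Finally, $|B_t|\le\frac32\sqrt{10}/(5\sqrt N)\le N^{-1/2}$. □

We use (5) with $\zeta_t=\operatorname{col}(z_t,y_t)$, where $z_t\in\mathbb R^D$ and

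$$z_t=z_{\pi(t)}+D^{-1/2}\big(GP_tu+\alpha\,\Xi_tz_{\pi(t)}\big),\tag{7a}$$

$$y_t=y_{\pi(t)}+\gamma\,g^\top P_tu+\alpha D^{-1/2}\xi_t^\top z_{\pi(t)} .\tag{7b}$$

Here $P_t$ is the coordinate projection of $\mathbb R^T$ onto $I_t$, and $G\in\mathbb R^{D\times T}$, $g\in\mathbb R^T$, $\Xi_t$, $\xi_t$ will be random. The cost will depend only on $g$.

The vector $z$ accumulates the past inputs and masks the response to new ones. A method could remove the mask by steering $z$ to zero, but this requires knowledge of $G$, which is masked in the same way. The next subsection provides the tools that turn this circular description into an induction.

### B. Information revealed by the experiments

Let $\Theta=[\,G\ \ \Theta'\,]$ have $R$ rows and independent standard Gaussian entries, where $G$ has $T$ columns. Suppose that $\Theta a_1,\dots,\Theta a_K$ are observed, each $a_s$ being a function of the earlier observations. Let $\Pi$ be the orthogonal projector onto the span of the $a_s$, and let $P$ extract the first $T$ coordinates. We call $\tau=\|P\Pi\|_F^2$ the *exposure* of $G$. We say that $u\in\mathbb R^T$ is *measured* if $\operatorname{col}(u,0)$ lies in that span.

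**Lemma 3** (Adaptive Gaussian measurements).

*(i) For $\chi>0$, with probability at least $1-e^{-\chi}$, every measured $u$ satisfies $|Gu|^2\le(2R\tau+4\chi)|u|^2$.*

*(ii) Let $Q\ge1$ and $R\ge72^2Q$. With probability at least $1-(2K+2)e^{-Q}$, the following holds: if $\tau\le Q$, then every measured $u$ satisfies $\frac34|u|\le R^{-1/2}|Gu|\le\frac54|u|$.*

*Proof.* Orthonormalize the $a_s$ successively to obtain $o_s$, with $o_s=0$ if $a_s$ depends linearly on its predecessors. Let $\nu_s=\Theta o_s$, or an independent standard Gaussian vector if $o_s=0$. Given the past, $o_s$ is determined and $\nu_s$ is standard Gaussian. Put

$$v_s=Po_s,\qquad V_s=\sum_{r\le s}v_rv_r^\top\preceq I,\qquad G_s=\sum_{r\le s}\nu_rv_r^\top .$$

Then $\operatorname{tr}V_s\le\tau$. A measured $u$ satisfies $Gu=G_Ku$ and $u^\top V_Ku=|u|^2$.

(i) We use the method of mixtures [14]. For fixed $X$, the process $\exp(\operatorname{tr}X^\top G_s-\frac12\operatorname{tr}XV_sX^\top)$ is a martingale of mean one. Its average over a standard Gaussian $X$ is

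$$\det(I+V_s)^{-R/2}\exp\big(\tfrac12\operatorname{tr}G_s(I+V_s)^{-1}G_s^\top\big)\ge\exp\big(\tfrac14\|G_s\|_F^2-\tfrac12R\tau\big).$$

By Ville's maximal inequality, with probability at least $1-e^{-\chi}$,

$$\|G_s\|_F^2\le2R\tau+4\chi\quad\text{for all }s.\tag{8}$$

(ii) With $Y_s=\sum_{r\le s}v_r\nu_r^\top G_{r-1}$, we have

$$G_s^\top G_s-RV_s=Y_s+Y_s^\top+\sum_{r\le s}(|\nu_r|^2-R)v_rv_r^\top .\tag{9}$$

We bound $Y_s$ by the Gaussian smoothing argument of [15]. Let $\vartheta=\sqrt{Q/R}$ and

$$f_s(p,q)=\vartheta\,p^\top Y_sq-\frac{\vartheta^2}2\sum_{r\le s}(p^\top v_r)^2|G_{r-1}q|^2 .$$

Each $e^{f_s(p,q)}$ is a martingale of mean one. With probability at least $1-e^{-Q}$, its average over $(p,q)\sim\mathcal N(0,I/Q)$ never exceeds $e^Q$.

Recentering this Gaussian at a pair of unit vectors costs relative entropy $Q$. The inequality $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\rho_0)+\ln\mathbb E_{\rho_0}e^f$ therefore gives, for all $s$ and all unit $p,q$,

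$$\vartheta\,p^\top Y_sq\le2Q+\frac{\vartheta^2}2\sum_{r\le s}\Big((p^\top v_r)^2+\frac{|v_r|^2}Q\Big)\Big(|G_{r-1}q|^2+\frac{\|G_{r-1}\|_F^2}Q\Big).\tag{10}$$

Require also (8) with $\chi=Q$, and $\big||\nu_r|^2-R\big|\le2\sqrt{RQ}+2Q$ for all $r$. Each of the latter bounds fails with probability at most $2e^{-Q}$ [16].

Suppose that $\tau\le Q$, so that $\|G_r\|_F^2\le3RQ$ for all $r$. If $\|G_r\|^2\le2R$ for all $r<s$, then (10) gives $\|Y_s\|\le2Q/\vartheta+5\vartheta R=7\sqrt{RQ}$. By (9),

$$\|G_s^\top G_s-RV_s\|\le18\sqrt{RQ}\le R/4 .$$

In particular $\|G_s\|^2\le2R$, and the induction continues. The case $s=K$ proves (ii). □

Let the columns of $U^i\in\mathbb R^{T\times i}$ be the inputs actually applied in the first $i$ experiments, with rows indexed from $0$. Let $U_t^i$ be $U^i$ with the rows $j\ge t$ set to zero. The *online leverage* of row $j$ is

$$\ell_j^i=\max\{(U^ih)_j^2:\ |U^i_{j+1}h|\le1\}.$$

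The next lemma is the only place where the resolution is used. Its proof under (R1) is that of [11, Thm. 1.5].

**Lemma 4** (Leverage bound). *Let $S\le T$. There is an absolute constant $C_0\ge1$ such that $\sum_j\ell_j^i\le\Lambda:=C_0S(b+L)$ for all $i\le S$. This holds surely under (R1), and with probability at least $0.98$ under (R2).*

*Proof.* Add the rows of $U^i$ one at a time, and follow the product of the nonzero eigenvalues of $U_t^{i\top}U_t^i$. A row in the span of the earlier rows multiplies it by $1/(1-\ell_j^i)\ge e^{\ell_j^i}$. Any other row has $\ell_j^i=1$ and multiplies it by its squared distance from that span. There are at most $S$ rows of the second kind, and their squared distances multiply to their Gram determinant $\Delta$. Hence

$$\sum_j\ell_j^i\le S+S\ln\max\{1,\|U^i\|_F^2\}-\ln\Delta .$$

Under (R1), $\Delta$ is a positive integer and $\|U^i\|_F^2\le ST4^b$, which proves the claim.

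Under (R2), Markov's inequality gives $\|U^S\|_F^2\le2ST(4^b+100)$ with probability at least $0.99$. The ratio of the leading principal minors of $U^S$ of orders $i$ and $i-1$ is the disturbance at time $i-1$ of experiment $i$, plus a quantity independent of that disturbance. With probability at least $0.99$, all $S$ ratios therefore have modulus at least $1/(100S)$. Then $\Delta\ge(100S)^{-2S}$, and the claim follows. □

The measurements in (7) lie in $\mathbb R^T\oplus\bigoplus_{t=1}^T\mathbb R^D$. We call the $t$th copy of $\mathbb R^D$ *slot $t$*.

**Lemma 5** (Exposure under masking). *Assume the conclusion of Lemma 4. Fix $i\le S$ and $\kappa>0$. For each $t$, let $i_t\in\{i-1,i\}$, and let $X_t$ be a matrix with*

$$|X_th|\ge\tfrac12|U^{i_t}_{\pi(t)}h|\quad\text{for all }h.$$

*Suppose that the measurement vectors are the columns of $\operatorname{col}(P_tU^{i_t},\ \kappa X_t\text{ in slot }t)$ for $t=1,\dots,T$, together with at most $S$ additional vectors of the form $\operatorname{col}(u,0)$. Then*

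$$\tau\le S+(4+16\kappa^{-2})(L+1)\Lambda .$$

*Proof.* For each $t$, choose an orthonormal basis $\{f_{t,r}\}_r$ of the range of $U_t^{i_t}$ such that the vectors $P_tf_{t,r}$ are orthogonal. Put $\rho_{t,r}=|P_tf_{t,r}|^2$.

For $j\in I_t$, the sum $\sum_r(f_{t,r})_j^2$ is the largest squared $j$th entry of a unit vector in this range. It is thus at most $\ell_j^{i_t}$. Since $i_t$ takes two values and each $j$ lies in at most $L+1$ intervals,

$$\sum_{t,r}\rho_{t,r}\le\Lambda':=2(L+1)\Lambda .$$

Let $\mathcal E\subset\mathbb R^T$ be spanned by the additional vectors $u$ and by the $P_tf_{t,r}$ with $\rho_{t,r}>1/2$. Then $\dim\mathcal E\le S+2\Lambda'$.

Represent each vector $a$ in the range of $\Pi$ as a combination of the measurement vectors, with coefficients linear in $a$. Let $h_t$ be the coefficients belonging to time $t$, and write $U_t^{i_t}h_t=\sum_r\varphi_{t,r}f_{t,r}$. The slots are orthogonal, so

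$$|a|^2\ge\kappa^2\sum_t|X_th_t|^2\ge\frac{\kappa^2}4\sum_{t,r}(1-\rho_{t,r})\varphi_{t,r}^2\ge\frac{\kappa^2}8\sum_{\rho_{t,r}\le1/2}\varphi_{t,r}^2 .$$

Modulo $\mathcal E$, we have $Pa=\sum_{\rho_{t,r}\le1/2}\varphi_{t,r}P_tf_{t,r}$. The component of $P\Pi$ orthogonal to $\mathcal E$ is therefore a product of two maps, one of squared Frobenius norm at most $\Lambda'$ and one of squared operator norm at most $8/\kappa^2$. The component in $\mathcal E$ has squared Frobenius norm at most $\dim\mathcal E$. Adding the two bounds proves the lemma. □

### C. Number of experiments required

**Theorem 2** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $M>1$, $\delta=\min\{M-1,1\}$ and $\varepsilon\le10^{-4}$. Every method of resolution $b$ that is $\varepsilon$-optimal on $\mathcal P_M$ satisfies*

$$S\ge\frac{c\,\delta^2}{(b+\log N)\log^5N}\,\min\Big\{n,\;N,\;\sqrt{N/\varepsilon}\Big\}.\tag{11}$$

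*Proof.* Suppose that (11) fails. Put

$$\alpha=\frac\delta{36L^{3/2}},\quad \gamma=25\sqrt\varepsilon\le\frac14,\quad Q=S+(4+16\alpha^{-2})(L+1)\Lambda,\quad D=\lceil72^2Q\rceil .$$

Then $Q\ge40000L$, and $Q$ is at most an absolute constant times $cS_*/L$. For $c$ small enough,

$$(D+1)(L+1)\le n,\qquad Q(1+\gamma^2D)\le T/16 .\tag{12}$$

In particular, $S\le T$ and $T\ge640000$.

Draw all entries of $G,\Xi_t,\xi_t$ in (7) independently from $\mathcal N(0,1)$. Independently, draw the entries of $g$ from $\mathcal N(0,1)$ conditioned on $[-4,4]$.

The norm of a standard Gaussian $p\times q$ matrix exceeds $\sqrt p+\sqrt q+s$ with probability at most $e^{-s^2/2}$ [17]. Hence, with probability at least $1-2Te^{-D/8}\ge0.99$, all columns of $G$ have norm at most $2\sqrt D$ and all matrices $\operatorname{col}(\Xi_t,\xi_t^\top)$ have norm at most $4\sqrt D$. Call this event $\mathcal A$. It implies (6).

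Take the plant of Lemma 2, and penalize only the deviation from $1$ of the terminal coordinate $y_T/(5\sqrt N)$. On $\mathcal A$, the problem belongs to $\mathcal P_M$. Omitting the inert inputs, which can only add cost,

$$J(u)=|u|^2+(\omega^\top u-1)^2,\qquad\omega=\gamma g/(5\sqrt N).\tag{13}$$

*Step 1: the mask cannot be removed.* Let the columns of $Z_t^i$ be the values of $z_t$ in the first $i$ experiments. We show that, with high probability,

$$\tfrac12|U_t^ih|\le|Z_t^ih|\le2|U_t^ih|\quad\text{for all }i,t,h.\tag{14}$$

Condition on $g$, the $\xi_t$, the seed and the disturbances. Everything the method sees is then determined by the values of $z$. By (7a), observing $z_t$ amounts to measuring $\Theta=[G\ \Xi_1\cdots\Xi_T]$ on the vector $\operatorname{col}(P_tu,\ \alpha z_{\pi(t)}\text{ in slot }t)$, which is determined by the past.

For each pair $(i,t)$, consider the measurements made before $z_t$ is observed in experiment $i$. For the analysis only, append the columns of $\operatorname{col}(U_t^i,0)$, which are determined at that moment. Apply Lemma 3(ii), with $R=D$, to each of these $ST$ sequences. Their lengths are at most $S(T+1)$, so all the conclusions hold together with probability at least $0.99$. Assume this event, the event $\mathcal A$, and the conclusion of Lemma 4.

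We prove (14) by induction on $(i,t)$ in chronological order; it is trivial for $t=0$. In the sequence attached to $(i,t)$, time $s$ has been measured in $i_s=i$ experiments if $s<t$, and in $i_s=i-1$ experiments otherwise. By the induction hypothesis, Lemma 5 applies with $X_s=Z^{i_s}_{\pi(s)}$ and $\kappa=\alpha$. Thus $\tau\le Q$, and

$$\tfrac34|U_t^ih|\le D^{-1/2}|GU_t^ih|\le\tfrac54|U_t^ih| .$$

By (7a), the difference $Z_t^ih-D^{-1/2}GU_t^ih$ is a sum of at most $L$ terms $\alpha D^{-1/2}\Xi_sZ^i_{\pi(s)}h$ with $s\le t$. By $\mathcal A$ and the induction hypothesis, its norm is at most $8\alpha L|U_t^ih|\le\frac14|U_t^ih|$. This proves (14) for $(i,t)$.

*Step 2: the output is poorly aligned with $g$.* Now condition instead on $G$, the $\Xi_t$, the seed and the disturbances. The values of $z$ are then known functions of the inputs. By (7b), the experiments measure the single row $[g^\top\ \xi_1^\top\cdots\xi_T^\top]$, with $\kappa=\alpha/(\gamma\sqrt D)$. Append the measurement $\operatorname{col}(\hat u,0)$, and let $\tau'$ be the exposure of $g^\top$.

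If $g$ were an unconditioned Gaussian vector, Lemma 3(i) would show that

$$(g^\top\hat u)^2\le(2\tau'+T/8)|\hat u|^2\tag{15}$$

fails with probability at most $e^{-T/32}$. Conditioning $g$ on $[-4,4]^T$ multiplies probabilities by at most $e^{T/10^4}$. Hence (15) fails with probability at most $e^{-T/40}\le0.01$.

On the events of Step 1, Lemma 5 and (12) give $\tau'\le Q(1+\gamma^2D)\le T/16$. Moreover, $|g|^2\ge T/2$ with probability at least $0.99$, by Chebyshev's inequality.

*Step 3: the cost.* Put $\theta=\gamma^2T/(100N)$, so that $3\varepsilon\le\theta\le1$. With probability at least $0.9$, all the preceding events hold, including $\mathcal A$. In that case

$$|\omega|^2\ge2\theta,\qquad(\omega^\top\hat u)^2\le\theta|\hat u|^2 .\tag{16}$$

For the cost (13) we have $J^\star=1/(1+|\omega|^2)$, while (16) gives $J(\hat u)\ge\min_s\{s^2/\theta+(s-1)^2\}=1/(1+\theta)$. Therefore

$$J(\hat u)/J^\star\ge(1+2\theta)/(1+\theta)\ge1+\theta/2 .\tag{17}$$

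The ratio is always at least one, so its expectation given $\mathcal A$ is at least $1+1.35\varepsilon$. The event $\mathcal A$ depends only on the plant. Thus the method fails to be $\varepsilon$-optimal on some problem in $\mathcal P_M$. □

Theorems 1 and 2 give the following corollary.

**Corollary 1** (Square-root law). *Fix $m$ and $M>1$. Let $\varepsilon\le10^{-4}$, and let $b$ be bounded by a fixed polynomial in $\log N$. Under (R1), the least number of experiments of an $\varepsilon$-optimal method on $\mathcal P_M$ is $\min\{n,N,\sqrt{N/\varepsilon}\}$, up to factors polylogarithmic in $N$.*

For example, take $N=n^2$ and fix $b$ and $\varepsilon\le10^{-4}$. The quadratic count in [1, Cor. 3] can be lowered to $n+m+1$, but no method can go below order $n/\log^6n$, even to obtain an approximate control sequence.

*Remark 1* (Nonlinear problems and feedback policies). The problems (13) belong to the nonlinear class of [1, Sec. III]. Hence (11) bounds the total number of experiments, over all iterations, of any data-driven iterative LQ scheme of resolution $b$ that is $\varepsilon$-optimal on $\mathcal P_M$. Under (R1), returning a feedback policy that uses the same actuator does not help: its execution is one more experiment, whose inputs can be taken as $\hat u$. △

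## IV. Role of the Assumptions

### A. Contractive plants

If $M=1$, the costate can be learned in one forward pass, and each $g_k$ can be read from an energy balance over a single step.

---

**Algorithm 2** Gradient estimation for contractive plants

**Input:** an integer $q<N$. **Output:** an estimate $\hat g$.

1. Choose a uniformly random set $\mathcal J$ of $q$ times. Measure $v_j(\cdot)$ and $g_j$, and set $\hat g_j=g_j$, for $j\in\mathcal J$.
2. For $k=0,\dots,N-1$, compute
$$h_k=\sum_{j\in\mathcal J,\,j<k}r_jv_j(k),\qquad h_k^+=\sum_{j\in\mathcal J,\,j<k}r_jv_j(k+1),$$
and, if $k\in\mathcal J$, compute $r_k=g_k-h_k^{+\top}v_k(k+1)$.
3. Run $q$ experiments with independent random signs as inputs. For $k\notin\mathcal J$, let $\hat g_k$ be the average of $u_k(h_k^{+\top}x_{k+1}-h_k^\top x_k)$ over these experiments.

---

**Theorem 3** (Contractive plants). *The least number of noise-free experiments of an $\varepsilon$-optimal method on $\mathcal P_1$ lies between $c\min\{n,N,1/\varepsilon\}$ and $C\min\{n,N,1/\varepsilon\}$, where $c>0$ is absolute. The upper bound uses inputs in $\{0,\pm1\}$. The lower bound allows arbitrary real inputs.*

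*Proof.* In Algorithm 2, $h_k^+=A_kh_k$. Define $h_N$ by the formula of Step 2. For every $k<N$, let $r_k=g_k-h_k^{+\top}B_k$ and $d_k=(I-A_k^\top A_k)h_k$. The potential $\psi_k=2\lambda_k^\top h_k-|h_k|^2$ satisfies $\psi_0=0$, $\psi_N\le1$ and

$$\psi_{k+1}-\psi_k=|h_k|^2-|A_kh_k|^2+\mathbf 1_{k\in\mathcal J}\,(2-|B_k|^2)r_k^2\ge|d_k|^2+\mathbf 1_{k\in\mathcal J}\,r_k^2 .$$

Thus, for every set $\mathcal J$,

$$\sum_k|d_k|^2+\sum_{k\in\mathcal J}r_k^2\le1 .\tag{18}$$

Let $k$ be uniform outside $\mathcal J$. Adding $k$ to $\mathcal J$ does not change $r_k$, and given the enlarged set, $k$ is a uniform element of it. Applying (18) to that set gives $\mathbb Er_k^2\le1/(q+1)$.

Each term averaged in Step 3 equals $g_k-r_k-u_kd_k^\top x_k$. Given $\mathcal J$, its last part has mean zero and variance at most $N|d_k|^2$. Hence $\mathbb E|\hat g-g|^2\le2N/q$. Lemma 1 and the two exact designs in the proof of Theorem 1 give the upper bound.

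For the lower bound we use the familiar device of hiding a vector in the adjoint. Let $D=1000S$. We may assume that $D\le\min\{n,N-1\}$, since otherwise there is nothing to prove. Put $r=\lfloor(N-1)/D\rfloor\ge N/(4D)$, let $g\in\mathbb R^D$ be standard Gaussian, and let $e_1,\dots,e_D$ be the coordinate vectors. Take $x_0=0$, $\mu_k=0$, and

$$A_k=I\ \ (k<N-1),\qquad A_{N-1}=\frac{e_1g^\top}{2\sqrt D},\qquad B_k=\frac{e_{1+(k\bmod D)}}{\sqrt N}\ \ (k<rD),$$

with the remaining $B_k$ equal to zero. Penalize the deviation of the first terminal coordinate from $1$. The cost has the form (13) with $\omega=\sqrt{r/(4DN)}\,Eg$, for a known isometry $E$.

Each experiment reveals one linear measurement of $g$. Append the measurement $E^\top\hat u$, and apply Lemma 3(i) with $\chi=3$ and $\tau\le S+1$. Together with Chebyshev's inequality, this shows that with probability at least $0.9$,

$$(g^\top E^\top\hat u)^2\le D|\hat u|^2/4,\qquad D/2\le|g|^2\le4D .$$

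In that case the problem belongs to $\mathcal P_1$, and (16) holds with $\theta=r/(16N)\ge1/(64D)$. Averaging (17) over the plants with $|g|^2\le4D$ gives $\varepsilon\ge1/(256D)$. □

### B. Inputs of unlimited resolution

With unlimited resolution, a large increase in amplitude acts as a reset of the state. This permits a merge-and-truncate scheme of the kind used in matrix sketching [18].

**Theorem 4** (Unlimited resolution). *With arbitrary real inputs and no disturbance, $C\varepsilon^{-1}\log^2N$ experiments suffice for an $\varepsilon$-optimal method on $\mathcal P_M$.*

*Proof.* We solve $G(M,\eta)$. By appending steps with $A_k=I$ and $B_k=0$, we may assume that $N=2^L$. For a dyadic interval $I=[s,t)$, let $R_Iu=\sum_{j\in I}v_j(t)u_j$. Then $\|R_I\|_F^2\le M^2|I|$, and the restriction of $g$ to $I$ is $R_I^\top\lambda_t$.

Suppose that a unit input $u_I$ is given for each dyadic interval $I$ of one length. Apply them all in one experiment, multiplying the $i$th by $K^i$. The state at the end of the $i$th interval, divided by $K^i$, differs from $R_Iu_I$ by at most $MN/K$. Thus one experiment measures all these responses to any prescribed accuracy.

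Fix an integer $r$. We construct spaces $\mathcal U_I$ of inputs supported on $I$, of dimension at most $r$. For $|I|=1$, take the whole line. If $I$ has halves $I'$ and $I''$, measure $R_I$ on $\mathcal U_{I'}\oplus\mathcal U_{I''}$; this takes $2r$ experiments per length. Let $\mathcal U_I$ be spanned by the $r$ leading right singular vectors of the measured map, or by all of them if there are fewer. Let $\mathcal D_I$ be its orthogonal complement in that sum. For $K$ large enough, $R_I$ has norm at most $2M\sqrt{|I|/r}$ on $\mathcal D_I$.

The space $\mathbb R^N$ is the orthogonal sum of $\mathcal U_{[0,N)}$ and all the $\mathcal D_I$. Measure the component of $g$ in $\mathcal U_{[0,N)}$ by $r$ further experiments, and call it $\hat g$. Then

$$|\hat g-g|^2\le\sum_{|I|\ge2}4M^4|I|/r=4M^4NL/r .$$

Taking $r=\lceil4M^4L/\eta\rceil$ solves $G(M,\eta)$ with $(2L+1)r$ experiments. Lemma 1 completes the proof. □

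## V. Conclusions

This note has shown how far the number of experiments in [1] can be reduced when a nearly optimal control sequence is sought. For normalized problems with a fixed number of quantized inputs and transition matrices bounded by a fixed $M>1$, the answer for small $\varepsilon$ is $\min\{n,N,\sqrt{N/\varepsilon}\}$, up to factors polylogarithmic in $N$. The square root disappears if the plant is contractive in the measured coordinates, or if noise-free inputs have unlimited resolution.

The upper bounds return a control sequence for the given initial state, not the full Q-factors, and they are proved only for noise-free experiments. The constants and logarithms have not been optimized, and the sharp dependence on $m$, $M$ and $b$ remains open.
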